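# The Price of Feedback: Memory-Traffic Bounds for Exact Evaluation of Recurrent Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recurrent Transformer layer can be evaluated in tiles because its queries are known before its keys. When outputs are fed back into the queries, the standard algorithm scans the whole cache at every token, even during training, when all inputs are known in advance. We prove that exact evaluation requires this. Our model has real-valued words and a fast memory of $M$ words. Arbitrary smooth operations and branching are free, and no computation graph or order of evaluation is assumed.

For a single-head layer of width $D$ on $N$ tokens, with any invertible projection and feedback matrices and $M\ge10D$, the optimal worst-case traffic under one-step feedback is $\sum_{t<N}(t(D-1)-M)_+$, up to an additive $O(ND^2)$. If feedback is delayed by $\Delta$ tokens, the optimum is $\Theta(N^2/\min(\Delta,M))$ for fixed $D$ and $10D\le M\le N/16$. The Recurrent Transformer is the case $\Delta=\infty$. It has a separate cost: with an SiLU, sigmoid or tanh MLP of hidden width $4D$, an exact algorithm that accepts all weights needs $\Omega(ND^2)$ transfers when $M\le D^2$, even after free smooth preprocessing of the weights. The proofs use differential algebra to recover an order of evaluation from the function itself.

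## 1 Introduction

The Recurrent Transformer (RT) of Oncescu et al. (2026) computes each layer's persistent keys and values from that layer's outputs. Its queries still come from the layer's inputs, so a key loaded once can serve many of them. This is its computational advantage over architectures that route outputs back to earlier layers (Fan et al., 2020; Wang et al., 2026).

Oncescu et al. identify two obstacles. Their tiling does not apply under cross-layer feedback. Their own layer must also apply its MLP one position at a time, a restriction they regard as fundamental to recurrence. Both observations concern particular ways of organizing the computation. A training algorithm sees the whole input, and it could recode the cache, speculate, use fast matrix multiplication, or exploit an identity that avoids forming attention scores. We show that, for exact evaluation with smooth operations, neither obstacle can be removed.

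**(i) Late queries.** Suppose the previous output is added to the current input through an invertible matrix. Then essentially all of the cache that does not fit in fast memory must be read at every token. The sequential algorithm is optimal, including its leading constant, when the context is long relative to the width.

**(ii) Early queries.** At fixed width, knowing queries $\Delta$ positions ahead reduces traffic by a factor of order $\min(\Delta,M)$ and no more. The answer is the same whether or not keys and values are recurrent.

**(iii) Weights.** Early queries do not protect the MLP. In the worst case an RT layer moves a constant fraction of its weights per position, unless they largely fit in fast memory.

**(iv) Order without an online assumption.** Such bounds are much easier if tokens arrive one at a time. Here we must prove that the algorithm cannot work ahead. We attach a differential field to each moment of an execution and show that the attention exponentials enter these fields in order.

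**Contributions.**

- In Section 3, we determine the traffic of a single-head layer with one-step feedback. We obtain the same lower bound for a two-layer stack with cross-layer feedback.
- In Section 4, we determine how traffic depends on feedback delay and fast memory at fixed width. This includes ordinary Transformer and RT layers.
- In Section 5, we prove the bound for MLP weights. We also deduce that fast matrix multiplication, which accelerates a Transformer layer, cannot give the same speedup for an RT layer.
- In Section 6, we show why the model needs both exactness and smoothness.

## 2 Architectural overview and notation

**Notation.** The sequence length is $N$ and the width is $D\ge2$. We write $\mathrm{RMS}(y)=\sqrt D\,y/\|y\|$, let $\mathbb S$ be the sphere of radius $\sqrt D$, and put $(a)_+=\max(a,0)$. Following Oncescu et al., we use one head with pre-normalization and query/key normalization. Residual scales are absorbed into the weights. We consider only inputs on which all normalizations are defined.

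### 2.1 The layers

Given layer inputs $y_1,\dots,y_N$, define
$$
\begin{aligned}
q_t&=\mathrm{RMS}(Qy_t),\qquad k_t^{\rm temp}=\mathrm{RMS}(Ky_t),\qquad v_t^{\rm temp}=V\,\mathrm{RMS}(y_t),\\
a_t&=\mathrm{Attn}\big((k_1,v_1),\dots,(k_{t-1},v_{t-1}),(k_t^{\rm temp},v_t^{\rm temp}),q_t\big),\\
z_t&=\phi(y_t+a_t),\qquad\text{where }\phi(w)=w+\mathrm{MLP}(\mathrm{RMS}(w)),\\
k_t&=\mathrm{RMS}(Km_t),\qquad v_t=Vm_t .
\end{aligned}
$$
Here $\mathrm{Attn}$ is softmax attention with scores $\langle q_t,k\rangle$. A **Transformer layer** uses the memory vector $m_t=\mathrm{RMS}(y_t)$, and an **RT layer** uses $m_t=\mathrm{RMS}(z_t)$.

Either layer has **feedback with delay $\Delta$** if its input is formed from the token embeddings $x_t$ by
$$y_t=x_t+Fz_{t-\Delta},\qquad z_t=0\ \text{ for }t\le0 .$$
The case $\Delta=\infty$ means $y_t=x_t$. The task is to compute $z_1,\dots,z_N$ from $x_1,\dots,x_N$.

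We call the weights **nondegenerate** if $Q,K,V,F$ are invertible and the MLP is Lipschitz on $\mathbb S$ and smooth on a dense open subset of $\mathbb S$. Every ReLU, GELU or SwiGLU network meets the condition on the MLP.

A **two-layer feedback stack** has two layers with their own weights, both of which use $m_t=\mathrm{RMS}(z_t)$ for the output $z_t$ of the upper layer. This is a form of the shared memory of Fan et al. (2020).

### 2.2 Exact algorithms

A word is a real number. Slow memory is unbounded and initially holds the input, and fast memory holds $M$ words. A **schedule** is a finite sequence of instructions of three kinds:

- load a word into fast memory;
- store a word into slow memory;
- replace a fast word by an arbitrary $C^\infty$ function, defined on an open set, of the fast words.

The outputs must end in slow memory. The **traffic** of a schedule is its number of loads and stores.

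An **exact algorithm** with traffic at most $T$ is a countable family of schedules, each of traffic at most $T$, such that on every input at least one schedule is defined and returns the correct output. Choosing the schedule costs nothing.

The execution paths of any terminating program with smooth primitives, comparisons and indirect addressing form such a family. In particular, the definition covers FlashAttention and the RT tiling, read in real arithmetic. It also allows special functions, recomputation and arbitrary smooth encodings of the cache. In Theorems 1 and 3 the weights are fixed and may be built into the operations at no cost.

### 2.3 Closest Related Work

Hong and Kung (1981) introduced I/O lower bounds for fixed computation graphs. Saha and Ye (2024) proved that the $O(N^2D^2/M)$ traffic of FlashAttention (Dao et al., 2022) is optimal for $M\ge D^2$ among algorithms that explicitly compute the attention scores. Our bound without feedback removes that requirement but has a weaker dependence on $D$. All such bounds decrease in proportion to $1/M$, so they cannot show that an architecture gains nothing from tiling.

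Bergach (2026) proves a quadratic cost for exact attention on streaming machines whose steps are assumed to run one after another. We derive an order from the input–output map. To our knowledge, no earlier bound separates early from late queries for unrestricted exact offline algorithms.

## 3 Feedback forces a scan at every token

Each memory vector has $D-1$ degrees of freedom. Reading, at every position, the part of the cache that exceeds fast memory therefore costs
$$S(N,D,M)=\sum_{t=0}^{N-1}\big(t(D-1)-M\big)_+ .$$

**Theorem 1.** *Fix a Transformer or RT layer with nondegenerate weights and feedback delay $1$. Every exact algorithm has traffic at least*
$$S(N,D,M)-8ND^2 .$$
*If $M\ge10D$, there is an exact algorithm with traffic $S(N,D,M)+O(ND)$.*

When $D=o(N)$ and $10D\le M=o(ND)$, the optimum is thus $(\tfrac12+o(1))(D-1)N^2$. Enlarging fast memory within this range does not change the leading term.

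**Theorem 2.** *Every exact algorithm that evaluates the two-layer feedback stack for all weights has traffic at least $S(N,D,M)-8ND^2$.*

**How the proof works.** Regard each word as a function of the input. At each moment, credit the algorithm with every function obtainable from its past words by differentiation and by solving algebraic equations. Algebraic preprocessing leaves this field unchanged, whereas a new exponential enlarges it. We establish three facts.

1. Any algebraic relation satisfied by $z_t$ reveals all but $O(D)$ independent attention weights at position $t$. This follows by differentiating the relation with respect to earlier memory vectors.
2. Any algebraic relation among the exponentials at position $t$ reveals $y_t$. This forces an order.
3. To pass from knowing nothing about $q_t$ to knowing most of its exponentials, the algorithm must use nearly as many words as the keys have degrees of freedom.

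The first two facts produce disjoint intervals of the execution, one per token, and the third charges a scan to each interval. Appendix A develops the tools, and Appendix B proves both theorems.

## 4 What tiling can achieve

**Theorem 3.** *Fix a Transformer or RT layer with nondegenerate weights and delay $\Delta\in\{1,2,\dots,\infty\}$. Suppose $N\ge200D$ and $10D\le M\le ND/32$. The optimal traffic $T$ of an exact algorithm satisfies*
$$\frac{N^2}{16M}\le T\le O\Big(\frac{N^2D}{\Delta}+\frac{N^2D^2}{M}\Big),$$
*and, if $\Delta\le N/16$,*
$$T\ge\frac{N^2D}{128\,\Delta}.$$
*In particular, $T=\Theta\big(N^2/\min(\Delta,M)\big)$ for fixed $D$ and $M\le N/16$.*

The upper bound is ordinary query blocking. The two lower bounds are proved in Appendix C.

At fixed width and with fixed weights, an RT layer therefore costs the same as a Transformer layer up to constants. Adding one-step feedback multiplies this cost by $\Theta(M)$.

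The $\Theta(N\log N)$ count of Oncescu et al. charges each tile once, which presumes that the tiles fit in fast memory. Theorem 3 shows that such a presumption is needed: traffic $O(N\log N)$ requires $M=\Omega(N/\log N)$.

## 5 MLPs and batch size

We now make the weights part of the input. Let
$$\mathrm{MLP}(q)=W_2\,\sigma(W_1q),\qquad W_1\in\mathbb R^{h\times D},\quad W_2\in\mathbb R^{D\times h}.$$
Assume that $\sigma$ is smooth and that $\sigma(s)=R(s,e^s)$ for a rational function $R$ that depends on its second argument. SiLU, sigmoid and tanh have this form. SwiGLU reduces to it when its two input matrices are tied.

**Theorem 4.** *Every exact algorithm that evaluates such an RT layer, without feedback, for all weights and tokens has traffic at least*
$$(N-2)\big((h-2D)D-M\big)_+ .$$
*This remains true if slow memory initially contains any finite collection of smooth functions of the weights.*

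The proof, in Appendix D, treats the rows of $W_1$ as keys and the MLP input as a late query. It uses only uniform attention.

For $h=4D$ and $M\le D^2$, the bound is at least $(N-2)D^2$. It also applies to a batch of $B$ sequences, by fixing all but one of them. The $\Theta(BND^2)$ operations of the usual MLP evaluation then amount to $O(B)$ per transferred word. This proves, in our model, the dependence on batch size described by Oncescu et al. For comparison, take $N=D$ and $M=D^2$. Blocked matrix multiplication evaluates a Transformer layer with $O(D^2)$ traffic, while an RT layer needs $\Omega(D^3)$.

**Corollary 5.** *For $h=4D$ and $N\ge3$, any circuit of smooth two-input gates that computes the layer in Theorem 4 has $\Omega(ND^2)$ gates.*

*Proof.* With $M=3$, each gate costs at most three transfers. ∎

For $N=D$, a Transformer layer needs only $O(D^{2.81})$ gates by Strassen's algorithm, whereas an RT layer needs $\Omega(D^3)$. Both layers contain only $O(D^2)$ exponentials, so counting exponentials would not give this separation.

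## 6 The role of exactness and smoothness

Neither assumption can simply be dropped. By Kolmogorov (1957), every continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ can be written as
$$f_j(x)=\sum_{r=0}^{2n}\Phi_{j,r}\Big(\sum_{i=1}^n\psi_{r,i}(x_i)\Big)$$
with continuous univariate functions, where the $\psi_{r,i}$ do not depend on $j$. Accumulating $\Theta(M)$ sums at a time evaluates this expression with $O(n^2/M+n)$ traffic. Continuous operations would therefore defeat Theorem 1 on every box in the domain. Replacing them by polynomials gives arbitrarily accurate smooth schedules with the same traffic.

These constructions rely on unbounded precision. One could instead ask for a lower bound with words of polylogarithmically many bits. But a Boolean circuit of size $s$ gives a schedule with $O(s)$ transfers, so an analogue of Theorem 1 would imply a nearly quadratic lower bound for general Boolean circuits. Our results apply to the kernels usually called exact, namely those whose only error is rounding.

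## 7 Related Work

**Complexity of attention.** Papp et al. (2026) study the I/O complexity of approximate attention. Saha et al. (2026) prove operation lower bounds for Transformers in an extended arithmetic circuit model. The RT tiling derives from Flash Inference (Oncescu et al., 2025).

**Smooth and algebraic lower bounds.** Measuring information in smooth computations by the rank of derivatives goes back to Abelson (1980). Frandsen et al. (2001) prove lower bounds for algebraic problems whose inputs arrive online. The parameter count behind our $N^2/M$ bound is a standard transcendence-degree argument (Bürgisser et al., 1997), applied to the segments of Hong and Kung. Our main external tool is the theorem of Ax (1971).

**Bandwidth-hard functions.** Ren and Devadas (2017) study cryptographic functions designed to force memory traffic, using idealized hash functions. Our results give a property of this kind for attention over the reals, with no oracle.

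## 8 Discussion and Conclusion

For the layers studied here, the time at which queries become available determines how much exact attention can gain from tiling. Recurrent keys and values preserve that gain, and one-step feedback into the layer input removes it. Recurrence through the MLP has its own cost, which an RT layer also pays.

All our bounds are worst-case and concern one head. We do not prove that cache traffic adds across heads or across a batch. Theorem 3 leaves a factor of $D^2$ open when there is no feedback, and Theorem 4 does not cover ReLU or GELU. Approximate parallel training of feedback models is also not excluded. Within our model, a substantial reduction in the cache traffic of a nondegenerate layer with one-step feedback requires approximating it, delaying the feedback, or holding a substantial part of the cache in fast memory.

## Appendix A. Differential fields of a computation

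### A.1 From algorithms to power series

Let $U$ be a nonempty open set on which the target map is smooth. By the Baire category theorem, some schedule of an exact algorithm is correct on a dense subset of a ball in $U$. Near a point of that subset the schedule is defined and smooth, so by continuity it is correct on a neighborhood. Fix this schedule and this **base point**.

Replace every word and every quantity in the layer by its formal Taylor series at the base point. This respects arithmetic, differentiation and composition. Let $\Omega$ be the fraction field of the ring of real formal power series in the input variables. The elements killed by all partial derivatives are the reals. A sum of squares in $\Omega$ vanishes only if every term does.

We use the following terminology.

- A subfield $\mathcal K\subseteq\Omega$ is **closed** if it contains $\mathbb R$ and the input variables, is stable under partial derivatives, and contains every element of $\Omega$ algebraic over it. We write $\mathrm{cl}(\cdot)$ for the closed field generated by a set.
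- $\mathrm{td}(v/\mathcal K)$ is the transcendence degree of $\mathcal K(v)$ over $\mathcal K$.
- A **vector field over $\mathcal K$** is a $\mathcal K$-linear combination of partial derivatives.
- A vector $q\in\Omega^D$ is **free** over $\mathcal K$ if $1$ and the coordinates of $q$ are linearly independent over $\mathcal K$.

We will use the implication
$$\|q\|^2=D\ \text{ and }\ \mathrm{td}(q/\mathcal K)\ge D-1\quad\Longrightarrow\quad q\text{ is free over }\mathcal K.\tag{1}$$
Indeed, a vector that is not free lies in an affine hyperplane defined over $\mathcal K$. On that hyperplane $\|q\|^2=D$ is a nontrivial equation, because nonzero vectors have nonzero squared norm. Hence $\mathrm{td}(q/\mathcal K)\le D-2$.

For a tuple $u$ of series, let $\mathcal C_u$ be the set of formal power series in $u-u^0$, where $u^0$ is its value at the base point. If $u$ lies in a closed field $\mathcal K$, the chain rule shows that $\mathcal K(\mathcal C_u)$ is stable under differentiation. Thus $\mathrm{cl}(\mathcal K,\mathcal C_u)$ is algebraic over $\mathcal K(\mathcal C_u)$.

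Fix a closed field $\mathcal B_0$ containing the initial memory. Let $\mathcal K_\tau$ be the closed field generated by $\mathcal B_0$ and all words produced by the first $\tau$ instructions. Loads and stores do not change this field. If $\ell$ loads occur in the interval $(\tau,\tau']$, then
$$\mathcal K_{\tau'}\subseteq\mathrm{cl}(\mathcal K_\tau,\mathcal C_u)\quad\text{for a tuple $u$ of at most $M+\ell$ series in }\mathcal K_\tau.\tag{2}$$
To see this, let $u$ consist of the fast words at time $\tau$ and those loaded words that were already in slow memory at time $\tau$. Every word produced in the interval is a smooth function of $u$.

### A.2 Four lemmas on exponentials

We use the following case of Theorem 3 of Ax (1971).

**Ax's theorem.** *Let $\delta$ be a derivation of a field of characteristic zero, with field of constants $C$. Suppose that $e_j\ne0$ and $\delta e_j=e_j\,\delta s_j$ for $1\le j\le r$, where $r\ge1$. If $s_1,\dots,s_r$ are $\mathbb Q$-linearly independent modulo $C$, then $\mathrm{td}(s_1,e_1,\dots,s_r,e_r/C)\ge r+1$.*

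The first lemma is classical (Kolchin, 1968).

**Lemma A.1.** *Let $s_1,\dots,s_n$ be series in a closed field $\mathcal K$ with $\mathrm{td}(e^{s_1},\dots,e^{s_n}/\mathcal K)\le c$. Then the lattice $\Lambda=\{\lambda\in\mathbb Z^n:e^{\lambda\cdot s}\in\mathcal K\}$ has rank at least $n-c$.*

*Proof.* Suppose a subfamily of the exponentials is algebraically dependent. Take a shortest relation $\sum_\lambda f_\lambda e^{\lambda\cdot s}=0$ over $\mathcal K$ among its Laurent monomials, and normalize one term to be $1$. Every partial derivative of this relation is shorter, so it vanishes term by term. Each term is therefore a nonzero real. This gives a nonzero element of $\Lambda$ supported on the subfamily.

Now choose $n-\operatorname{rank}\Lambda$ coordinates that support no nonzero element of $\Lambda$. Their exponentials are algebraically independent, so $n-\operatorname{rank}\Lambda\le c$. ∎

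The next lemma limits what an arbitrary smooth operation can do.

**Lemma A.2.** *Let $u$ be a tuple of series in a closed field $\mathcal K$, and put $\mathcal K'=\mathrm{cl}(\mathcal K,\mathcal C_u)$. If a series $s$ and its exponential both lie in $\mathcal K'$, then $\delta s\in\mathcal K$ for every vector field $\delta$ over $\mathcal K$ with $\delta u=0$.*

*Proof.* Choose $f_1,\dots,f_b\in\mathcal K$ such that $s$ and $e^s$ are algebraic over $\mathbb Q(\mathcal C_u,f_1,\dots,f_b)$. Put $r=b+1$.

Since $\mathcal K$ has characteristic zero and is algebraically closed in $\mathcal K'$, the $r$-fold tensor power of $\mathcal K'$ over $\mathcal K$ is a domain. The derivation $\delta$ preserves both fields. It therefore extends by the Leibniz rule to this domain and then to its fraction field. Write $w^{(j)}$ for the copy of $w$ in factor $j$.

Every copy of $\mathcal C_u$ consists of constants of $\delta$, and the $f_i$ are shared by all copies. Hence all the $s^{(j)}$ and $(e^s)^{(j)}$ together have transcendence degree at most $b$ over the constants. By Ax's theorem, there are rationals $\lambda_j$, not all zero, such that
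$$\sum_{j=1}^r\lambda_j(\delta s)^{(j)}=0 .$$
If $\delta s\notin\mathcal K$, extend $1,\delta s$ to a $\mathcal K$-basis of $\mathcal K'$. The elements $(\delta s)^{(j)}$ are then distinct members of the tensor basis, which contradicts the relation. ∎

For a block $x$ of $D$ input variables, let $\mathcal C_{\neg x}$ be the set of series that do not involve $x$. This is $\mathcal C_u$ when $u$ lists the other variables.

**Lemma A.3 (order).** *Let $Q$ be a real invertible matrix and $q=\mathrm{RMS}(Q(x+g))$. Suppose that $g,\kappa_1,\dots,\kappa_n\in\mathcal C_{\neg x}^D$ and that the $\kappa_i$ are $\mathbb Q$-linearly independent. Put $E=(e^{\langle q,\kappa_i\rangle})_{i\le n}$.*

*(a) $E$ is algebraically independent over $\mathrm{cl}(\mathcal C_{\neg x})$.*

*(b) If $\mathcal K$ is closed and $E$ is algebraically dependent over $\mathrm{cl}(\mathcal K,\mathcal C_{\neg x})$, then $g\in\mathcal K^D$.*

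*Proof.* Let $\kappa$ be a nontrivial integer combination of the $\kappa_i$, and let $s=\langle q,\kappa\rangle$. We first show that the Hessian of $s$ in $x$ is nonsingular over $\Omega$.

Put $w=Q(x+g)$, $\hat w=w/\|w\|$ and $\alpha=\langle\hat w,\kappa\rangle$, so that $s=\sqrt D\,\alpha$. Then
$$\|w\|^2\,\nabla_w^2\alpha=-\kappa\hat w^\top-\hat w\kappa^\top-\alpha I+3\alpha\hat w\hat w^\top .$$
Splitting off the plane spanned by $\hat w$ and $\kappa$ shows that this matrix has determinant $-(-\alpha)^{D-2}(\|\kappa\|^2-\alpha^2)$. Both $\langle w,\kappa\rangle$ and $\|w\|^2\|\kappa\|^2-\langle w,\kappa\rangle^2$ are nonzero polynomials in $x$ over $\mathcal C_{\neg x}$. The determinant is therefore nonzero.

In either part, algebraic dependence and Lemma A.1 give such an $s$ with $s$ and $e^s$ in the field concerned.

For (a), choose a coordinate $\xi$ of $x$ with $\partial_\xi s\neq0$, and let $C$ be the constants of $\partial_\xi$. Both $s$ and $e^s$ would be algebraic over $C(\xi)$. This contradicts Ax's theorem with $r=1$.

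For (b), Lemma A.2 gives $\nabla_xs\in\mathcal K^D$, so the Hessian also has entries in $\mathcal K$. Since $s$ is homogeneous of degree zero in $x+g$, Euler's identity gives
$$(\nabla_x^2s)(x+g)=-\nabla_xs .$$
Solving this system shows that $g\in\mathcal K^D$. ∎

**Lemma A.4 (cost of a scan).** *Let $u$ consist of $m$ series in a closed field $\mathcal K$, and put $\mathcal K'=\mathrm{cl}(\mathcal K,\mathcal C_u)$. Let $\kappa_1,\dots,\kappa_n\in\mathcal K^D$ be series whose joint Jacobian has rank $r$. Let $q\in(\mathcal K')^D$ be a vector of series that is free over $\mathcal K$. If the exponentials $e^{\langle q,\kappa_i\rangle}$ have transcendence degree at most $c$ over $\mathcal K'$, then*
$$m\ge r-D(c+D).$$

*Proof.* Let $\Lambda$ be the lattice of Lemma A.1 over $\mathcal K'$. Let $\delta$ be a vector field over $\mathcal K$ that kills $u$. For $\lambda\in\Lambda$, Lemma A.2 gives
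$$\Big\langle\delta q,\sum_i\lambda_i\kappa_i\Big\rangle+\Big\langle q,\sum_i\lambda_i\,\delta\kappa_i\Big\rangle\in\mathcal K .$$
The displayed expression is $\mathcal K$-linear in $\lambda$, so the membership holds throughout the $\mathcal K$-span of $\Lambda$.

Within that span, the condition $\sum_i\lambda_i\kappa_i=0$ defines a subspace of dimension at least $n-c-D$, which does not depend on $\delta$. For $\lambda$ in this subspace the first term vanishes. Freeness of $q$ then forces $\sum_i\lambda_i\,\delta\kappa_i=0$.

Thus the linear map $\delta\mapsto(\delta\kappa_i)_i$ has rank at most $D(c+D)$ on the vector fields that kill $u$. These have codimension at most $m$ among all vector fields over $\mathcal K$, on which the map has rank $r$. ∎

### A.3 A lower bound for feedback loops

Suppose the variables include blocks $x_1,\dots,x_N$, and $\mathcal B_0$ is generated as a closed field by series involving none of these blocks. For each $t$, let $g_t$ be a vector of series that does not involve $x_t,\dots,x_N$ and lies in the final field of the schedule. With $Q$ real and invertible, put
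$$q_t=\mathrm{RMS}(Q(x_t+g_t)),\qquad\mathcal B_t=\mathrm{cl}(\mathcal B_0,g_1,\dots,g_{t-1}).$$
Let $\kappa_{t,1},\dots,\kappa_{t,n_t}\in\mathcal B_t^D$ be $\mathbb Q$-linearly independent series that do not involve $x_t$, with joint Jacobian rank $r_t$. Put $E_t=(e^{\langle q_t,\kappa_{t,i}\rangle})_i$.

**Proposition A.5.** *Let $t_0\ge1$. Suppose that, for every $t_0\le t<N$, we have $n_t>c$ and the following readout property:*

> **(R)** *If $\mathcal K\supseteq\mathcal B_{t+1}$ is closed and $q_{t+1}$ is not free over $\mathcal K$, then $\mathrm{td}(E_t/\mathcal K)\le c$.*

*Then the schedule makes at least $\sum_{t=t_0+1}^{N-1}\big(r_t-D(c+D)-M\big)_+$ loads.*

*Proof.* For $t_0<t\le N$, let $\tau_t$ be the last time $\tau$ at which $q_t$ is free over $\mathrm{cl}(\mathcal K_\tau,\mathcal B_t)$.

This time exists. Since $\mathcal B_t\subseteq\mathrm{cl}(\mathcal C_{\neg x_{t-1}})$, Lemma A.3(a) shows that $E_{t-1}$ is algebraically independent over $\mathcal B_t$. By (R), $q_t$ is free at time $0$. At the final time it is not free, because $g_t$ lies in the field.

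Fix $t_0<t<N$ and put $\mathcal L=\mathcal K_{\tau_{t+1}+1}$. By (R),
$$\mathrm{td}\big(E_t/\mathrm{cl}(\mathcal L,\mathcal B_{t+1})\big)\le c<n_t .$$
Since $\mathcal B_{t+1}\subseteq\mathrm{cl}(\mathcal C_{\neg x_t})$, Lemma A.3(b) gives $g_t\in\mathcal L^D$. Consequently
$$\tau_t\le\tau_{t+1}\qquad\text{and}\qquad\mathrm{cl}(\mathcal L,\mathcal B_{t+1})=\mathrm{cl}(\mathcal L,\mathcal B_t).$$

Let $\ell_t$ count the loads in $(\tau_t,\tau_{t+1}]$. Instruction $\tau_{t+1}+1$ changes the field, so it is not a load. Put $\mathcal K=\mathrm{cl}(\mathcal K_{\tau_t},\mathcal B_t)$. By (2), $\mathrm{cl}(\mathcal L,\mathcal B_t)\subseteq\mathrm{cl}(\mathcal K,\mathcal C_u)$ for a tuple $u$ of at most $M+\ell_t$ series in $\mathcal K$. The vector $q_t$ is free over $\mathcal K$, so Lemma A.4 gives
$$M+\ell_t\ge r_t-D(c+D).$$
The intervals are disjoint, and summing over $t$ proves the claim. ∎

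## Appendix B. Attention with one-step feedback

### B.1 Choosing the inputs

Let $p_{t,i}$ be the attention weight of position $i<t$. Put $k(m)=\mathrm{RMS}(Km)$ and
$$G_{t,i}=\big(V+(v_i-a_t)\,q_t^\top k'(m_i)\big)\big(I-m_im_i^\top/D\big).$$
If a derivation $\delta$ kills $y_t$ and every $m_j$ with $j<t$ and $j\ne i$, differentiating the softmax gives
$$\delta a_t=p_{t,i}\,G_{t,i}\,\delta m_i .\tag{3}$$

**Lemma B.1.** *For nondegenerate weights, there is a nonempty open set of layer inputs $y$ on which the layer is smooth and, for every $t$:*

1. *$\phi'(y_t+a_t)$ is invertible;*
2. *$(m_1,\dots,m_{t-1},y_t)$ is a submersion to $\mathbb S^{t-1}\times\mathbb R^D$;*
3. *the columns of any $2D+1$ of the matrices $G_{t,i}$ together span $\mathbb R^D$.*

*The $y_t$ can be taken arbitrarily long and arbitrarily close in direction to the first coordinate vector.*

*Proof.* Choose the $y_t$ in order. With the past fixed, $a_t$ is smooth and homogeneous of degree zero in $y_t$. For long $y_t$, the map $y_t\mapsto y_t+a_t$ therefore has derivative close to $I$. In particular it is open, so we can place $\mathrm{RMS}(y_t+a_t)$ in the smooth set of the MLP. The Lipschitz condition makes $\phi'$ close to $I$ there. The Jacobian of $y\mapsto z$ is then block triangular with invertible diagonal blocks. This proves (1) and (2).

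For (3), fix $q\in\mathbb S$, $a\in\mathbb R^D$ and $\beta\ne0$. With $q_t=q$ and $a_t=a$, the equation $\beta^\top G_{t,i}=0$ says that $m_i$ is a critical point on $\mathbb S$ of
$$\psi(m)=e^{\langle q,k(m)\rangle}\langle\beta,Vm-a\rangle .$$
This function is not identically zero, since $V^\top\beta\ne0$. It is not a nonzero constant, since the exponential of a nonconstant algebraic function is not algebraic. Its critical set is therefore a proper analytic subset of the connected sphere. That set is semialgebraic and has dimension at most $D-2$.

Requiring $2D+1$ memory vectors to be critical thus imposes codimension at least $2D+1$, while $(a,\beta)$ supplies only $2D$ parameters. Hence (3) can fail only if $(q_t,m_1,\dots,m_{t-1})$ lies in a semialgebraic set of positive codimension. By (2), we can shrink the open set to avoid the closures of these sets. ∎

The map $x\mapsto y$ is block triangular with identity diagonal, so Lemma B.1 provides an open set $U$ of token inputs. We take the base point in $U$. A minor that is nonzero at the base point is nonzero in $\Omega$. Therefore
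$$\text{for every nonzero }\beta\in\Omega^D,\quad\beta^\top G_{t,i}=0\ \text{ for at most $2D$ indices }i<t.\tag{4}$$

### B.2 Reading attention weights from the output

**Lemma B.2.** *Let $\mathcal K$ be closed and contain $m_1,\dots,m_{t-1}$ and $y_t$. If $\mathrm{td}(z_t/\mathcal K)<D$, then $\mathrm{td}(p_{t,1},\dots,p_{t,t-1}/\mathcal K)\le5D$.*

*Proof.* Take a nonzero polynomial $P$ over $\mathcal K$ of least degree with $P(z_t)=0$. Minimality gives $\nabla P(z_t)\ne0$, and hence
$$\beta=\phi'(y_t+a_t)^\top\nabla P(z_t)\ne0 .$$

Fix $i<t$ and $w\in\mathcal K^D$ orthogonal to $m_i$. By Lemma B.1(2) and linear algebra over $\mathcal K$, some vector field $\delta$ over $\mathcal K$ has $\delta m_i=w$ and kills $y_t$ and the other $m_j$ with $j<t$. Apply it to $P(z_t)=0$. Writing $P^\delta$ for the polynomial with differentiated coefficients, we obtain from (3)
$$p_{t,i}\,\beta^\top G_{t,i}\,w=-P^\delta(z_t)\in\mathcal K(z_t).$$
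Thus $p_{t,i}\in\mathcal K(z_t,a_t,\beta)$ unless $\beta^\top G_{t,i}=0$. This field has transcendence degree at most $3D$ over $\mathcal K$, and by (4) there are at most $2D$ exceptions. ∎

### B.3 Proof of Theorem 1

**Lower bound.** Apply Proposition A.5 with $\mathcal B_0=\mathrm{cl}(\varnothing)$ and $g_t=Fz_{t-1}$. Then $\mathcal B_t=\mathrm{cl}(z_1,\dots,z_{t-2})$, which contains $m_1,\dots,m_{t-2}$ for either type of layer.

Use the vectors $k_i-k_1$, for $2\le i\le t-2$, as the $\kappa$'s. By Lemma B.1(2) and invertibility of $K$, the keys vary independently on $\mathbb S$. Their differences are therefore $\mathbb Q$-linearly independent, with
$$n_t=t-3,\qquad r_t\ge(t-3)(D-1).$$
The entries of $E_t$ are the ratios $p_{t,i}/p_{t,1}$.

To check (R), let $\mathcal K\supseteq\mathcal B_{t+1}$ be closed. If $\mathrm{td}(z_t/\mathcal K)=D$, then $\mathrm{td}(q_{t+1}/\mathcal K)\ge D-1$, so $q_{t+1}$ is free by (1). Otherwise Lemma B.2 applies. Hence (R) holds with $c=5D$.

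Taking $t_0=5D+4$ gives at least
$$\sum_{t=5D+5}^{N-1}\big((t-3)(D-1)-6D^2-M\big)_+$$
loads. The same expression vanishes for smaller $t$. Since $3(D-1)+6D^2\le8D^2$, the sum is at least $S(N,D,M)-8ND^2$.

**Upper bound.** Represent each $m_i$ by $D-1$ coordinates in one of finitely many charts of $\mathbb S$. The choice of charts is part of the choice of schedule. Reserve $6D$ fast words as workspace, and keep as many memory vectors as fit in the rest. At each position, stream the remaining ones and accumulate the softmax numerator and denominator. This costs $S(N,D,M)+O(ND)$ transfers. ∎

### B.4 Proof of Theorem 2

In the lower layer, set $Q=V=I$, $K=\mathrm{diag}(1,0,\dots,0)$ and $\mathrm{MLP}=0$. Wherever all $x_t$ and $z_t$ have positive first coordinate, its keys coincide and its attention is uniform. Its output is then
$$y_t=\tilde x_t+g_t,\qquad\tilde x_t=x_t+\frac{\mathrm{RMS}(x_t)}t,\qquad g_t=\frac1t\sum_{i<t}m_i .\tag{5}$$
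The map $x_t\mapsto\tilde x_t$ has a smooth algebraic inverse on $\|\tilde x_t\|>\sqrt D/t$. We may therefore use the $\tilde x_t$ as variables, and the initial memory still lies in every closed field.

Give the upper layer nondegenerate weights. It is an RT layer on $y$. Since $x_t-y_t$ and $z_t-y_t$ are bounded, Lemma B.1 supplies an open set with the required signs. Here $\mathcal B_t=\mathrm{cl}(m_1,\dots,m_{t-2})$.

We claim that, for every closed $\mathcal K\supseteq\mathcal B_{t+1}$,
$$\mathrm{td}(z_t/\mathcal K)=D\quad\Longrightarrow\quad q_{t+1}\text{ is free over }\mathcal K.\tag{6}$$
Write $y_{t+1}=b+m_t/(t+1)$ with $b\in\mathcal K^D$. This vector has transcendence degree $D-1$ over $\mathcal K$. It also equals $\lambda Q^{-1}q_{t+1}$ for a scalar $\lambda$ satisfying the nontrivial quadratic
$$\|\lambda Q^{-1}q_{t+1}-b\|^2=D/(t+1)^2 .$$
Thus $y_{t+1}$ is algebraic over $\mathcal K(q_{t+1})$, and (1) proves (6).

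Together, (6) and Lemma B.2 give (R) with $c=5D$. The choice of $\kappa$'s and the count are those of Appendix B.3. ∎

## Appendix C. Proof of Theorem 3

**Upper bound.** Process blocks of $b=\min(\Delta,\lfloor M/(10D)\rfloor)$ positions. All the $y_t$ in a block are known when it starts. Keep them and their softmax accumulators in fast memory while streaming the earlier memory vectors once. Then finish the block sequentially in fast memory. The traffic is $O(N^2D/b+ND)$, which gives the stated bound because $M\le ND$.

For the lower bounds, take the base point of Appendix B.1.

**The bound in terms of $\Delta$.** Put $\mathcal A_t=\mathrm{cl}(z_1,\dots,z_t)$ and $\mathcal B_0=\mathcal A_{5D+2}$. Call a closed field $\mathcal K$ *blind to $t$* if
$$\mathrm{td}\big(z_t/\mathrm{cl}(\mathcal K,\mathcal A_{t-1})\big)=D .$$
Let $t>5D+2$. If $\mathcal K$ is not blind to $t$, Lemma B.2 makes the $t-2$ ratios $p_{t,i}/p_{t,1}$, for $2\le i<t$, algebraically dependent over $\mathrm{cl}(\mathcal K,\mathcal A_{t-1})$. Lemma A.3 therefore has two consequences:

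- $\mathcal B_0$ is blind to $t$;
- any closed field that does not contain $z_{t-\Delta}$ is blind to $t$.

Let $\theta_t$ be the first time at which $\mathcal A_t\subseteq\mathcal K_{\theta_t}$. Fix $t$ with $N/2\le t\le N-2\Delta$. The first consequence gives $\theta_t>0$. The field $\mathcal K_{\theta_t-1}$ misses some $z_j$ with $5D+2<j\le t$. Applying the second consequence repeatedly, it is blind to $j+\Delta$, $j+2\Delta$, and so on. In particular, it is blind to some $t'\in(t,t+\Delta]$.

By (1), $q_{t'+\Delta}$ is free over $\mathcal K=\mathrm{cl}(\mathcal K_{\theta_t-1},\mathcal A_{t'-1})$, a field that contains $k_1,\dots,k_t$. At time $\theta_{t+2\Delta}$ the schedule's field contains $\mathcal A_{t'+\Delta}$. By Lemma B.2, the weights $p_{t'+\Delta,i}$ have transcendence degree at most $5D$ over that field.

Apply (2) and Lemma A.4 to the vectors $k_i-k_1$ with $2\le i\le t$. Instruction $\theta_t$ is not a load, so the interval $(\theta_t,\theta_{t+2\Delta}]$ contains at least
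$$(t-1)(D-1)-6D^2-M\ \ge\ \frac{ND}8-\frac{ND}{32}-\frac{ND}{32}=\frac{ND}{16}$$
loads. If $\Delta\le N/16$, the range $[N/2,N-2\Delta]$ contains at least $N/(8\Delta)$ multiples of $2\Delta$. Their intervals are disjoint, which gives $T\ge N^2D/(128\Delta)$.

**The bound in terms of $M$.** Cut the schedule into segments of $M$ transfers, the last possibly shorter. Every word produced in a segment is a smooth function of at most $2M$ incoming words. In total, at most $T$ words are stored and at most $T$ are passed between segments in fast memory. By the chain rule, the entries of $J=\partial z/\partial x$ are polynomials in at most $4MT$ series.

Let $\beta_t^\top$ be the first row of $\phi'(y_t+a_t)$. Let $\mathcal L$ consist of the elements of $\Omega$ algebraic over the field generated over $\mathbb R$ by $J$ and all the $y_t,z_t,a_t,\beta_t$. We do not close $\mathcal L$ under differentiation. Its transcendence degree over $\mathbb R$ is at most $4MT+4ND$.

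The Jacobian of $(m_1,\dots,m_{t-1},y_t)$ has entries in $\mathcal L$. For $w\in\mathcal L^D$ orthogonal to $m_i$, the vector field $\delta$ used in Lemma B.2 can therefore be chosen over $\mathcal L$. Then $\delta z_t\in\mathcal L^D$, and by (3) its first coordinate is $p_{t,i}\,\beta_t^\top G_{t,i}w$. By (4), for each $t$ all but $2D$ of the $p_{t,i}$ lie in $\mathcal L$.

On the other hand, applying Lemma A.3(a) at successive positions shows that all the ratios $p_{t,i}/p_{t,1}$ with $2\le i<t\le N$ are algebraically independent over $\mathbb R$. Hence
$$\frac{(N-1)(N-2)}2\le4MT+6ND .$$
For $N\ge200D$, this gives $T\ge N^2/(16M)$.

For the last assertion of the theorem, use the bound in terms of $\Delta$ when $\Delta\le M$, and the bound in terms of $M$ otherwise. ∎

## Appendix D. Proof of Theorem 4

We may assume $h>2D$. Fix $Q=V=I$ and $K=\mathrm{diag}(1,0,\dots,0)$, and keep $W_1$ and $W_2$ as variables. Work on an open set where all $x_t$ and $z_t$ have positive first coordinate. Attention is then uniform.

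In this appendix, $y_t$ denotes the residual vector after attention and $q_t=\mathrm{RMS}(y_t)$ denotes the MLP input. Then $y_t$ is given by (5), and
$$z_t=y_t+W_2\,\sigma(W_1q_t).$$
Use the $\tilde x_t$ as token variables. Let $\mathcal B_0$ be the closed field generated by all series in the weights alone. It contains any smooth preprocessing of the weights.

In Proposition A.5, take the $\kappa_{t,j}$ to be the rows of $W_1$, so that $n_t=h$ and $r_t=hD$. Put $s_j=\langle q_t,\kappa_{t,j}\rangle$.

We verify (R) with $c=D$. Let $\mathcal K\supseteq\mathcal B_{t+1}$ be closed, and suppose $q_{t+1}$ is not free over it. The proof of (6) used only (5), so $\mathrm{td}(z_t/\mathcal K)<D$. Take a nonzero polynomial $P$ over $\mathcal K$ of least degree with $P(z_t)=0$, and a coordinate $l$ with $(\partial_lP)(z_t)\ne0$. For $j\le h$, define
$$\delta_j=\frac{\partial}{\partial(W_2)_{lj}}-\sum_{b=1}^D\frac{\partial g_{t,b}}{\partial(W_2)_{lj}}\,\frac{\partial}{\partial\tilde x_{t,b}} .$$
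This is a vector field over $\mathcal K$ that kills $y_t$ and $W_1$. Hence $\delta_jz_t$ equals $\sigma(s_j)$ in coordinate $l$ and vanishes in the other coordinates. Differentiating the relation gives
$$\sigma(s_j)\,(\partial_lP)(z_t)=-P^{\delta_j}(z_t),$$
so $\sigma(s_j)\in\mathcal K(z_t)$ for every $j$.

The series $s_j$ lies in $\mathcal K$ and is nonconstant, so $R(s_j,\cdot)$ is a nonconstant rational function over $\mathcal K$. Every $e^{s_j}$ is therefore algebraic over $\mathcal K(z_t)$, which proves (R).

Proposition A.5 with $t_0=1$ now gives at least $(N-2)(hD-2D^2-M)_+$ loads. ∎
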